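# High-Dimensional Multiplier Bootstrap Without Added Noise: Intrinsic Differential Privacy and Sharp Replication Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simultaneous inference for high-dimensional quantile regression is calibrated by the sup-norm of a Gaussian multiplier bootstrap vector. The private procedure of Shen, Wang, Wang and Yan (2025) perturbs every replicate of this statistic. We show that the multipliers already supply enough randomness. Given $N$ bounded score vectors in dimension $p$, one can release on the order of $N\epsilon^2/\{\log^2p\,\log(1/\delta)\}$ exact replicates, censored below at a fixed level, under $(\epsilon,\delta)$-differential privacy, once this number exceeds a power of $\log(1/\delta)$. The covariance is arbitrary, and $p$ may be far larger than $N$. If the coordinates are pairwise separated, the number rises to $N^2\epsilon^2/\{\log^4p\,\log(1/\delta)\}$. Neither order can be improved. For quantile regression with an intercept, the ordinary bootstrap critical value is private without censoring. The proofs rest on Hellinger and likelihood-ratio comparisons for maxima of singular Gaussian vectors, which we derive from a bound on the Gaussian measure of complex dilates of a polyhedron.

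**Keywords:** Differential privacy, quantile regression, multiplier bootstrap, Gaussian comparison, simultaneous inference.

## 1 Introduction

Differential privacy (DP) limits what a published analysis can reveal about one individual (Dwork et al., 2006). Resampling is costly under this constraint. A bootstrap consults the same records thousands of times, and the usual accounting charges for each consultation.

In high dimensions the relevant bootstrap statistic is a maximum over many coordinates. Shen et al. (2025) privatize it for distributed quantile regression as follows. They draw a Gaussian multiplier bootstrap vector, pass it through Noisy Hard Thresholding with sparsity one, and keep the magnitude of the result. Repeating this $R$ times yields a critical value. Each replicate thus has two sources of randomness, the multipliers and the Laplace noise, and only the second is used for privacy.

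At first sight the multipliers cannot help. The bootstrap vector lies in the span of the $N$ scores, so when $p>N$ a single draw can distinguish two neighboring datasets with certainty. The procedure, however, needs only the sup-norm of that vector. This leads to three questions:

- *Is the bootstrap maximum private if the noise step is deleted?*
- *How many exact replicates can be published, and how does this number depend on the dimension?*
- *Could another private algorithm produce substantially more?*

### 1.1 Literature Review

Three lines of work bear on these questions.

**Resampling with differential privacy.** Wang et al. (2025), Chadha et al. (2024) and Dette and Graw (2025) run private estimators on resampled data. Sohn and Ročková (2026) study a private generative bootstrap based on blocking. Pandey et al. (2026) avoid composition over resamples by perturbing only the final quantile. Perturbing a quantile is a good option when one number is wanted. Our concern is the unperturbed replicates.

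**Privacy from existing randomness.** Blocki et al. (2012) showed that a Gaussian sketch can itself be private, and Wang et al. (2015) gave a related result for posterior sampling. A multiplier bootstrap is a Gaussian sketch of the score matrix, so the closest results to ours are those of Blocki et al., refined by Sheffet (2019) and Lev et al. (2025). They protect the whole vector. For scores with bounded entries, they need the smallest eigenvalue of the sample covariance to be at least of order $p\sqrt{R\log(1/\delta)}/(N\epsilon)$, and otherwise they add noise. The condition always fails when $p>N$.

**Comparison of Gaussian maxima.** Chernozhukov et al. (2015, 2022) compare Gaussian maxima in Kolmogorov distance, and Chernozhukov et al. (2026) give Gaussian approximations over rectangles without covariance restrictions. Under a pairwise correlation gap, Fang et al. (2023) obtain a bound that is nearly linear in the covariance difference. See arXiv:2612.39623 for further results under such a gap, and arXiv:2612.11551 for relative errors. Nazarov (2003) and Vijaykumar (2026) bound the density of the maximum. These results control probabilities of rectangles or the height of a density. Privacy requires a multiplicative comparison over all Borel sets.

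To our knowledge, no comparison of that kind was available with logarithmic dependence on $p$ and singular covariances.

### 1.2 Our Contributions

1. **Likelihood comparison for Gaussian maxima.** Theorem 1 bounds the Gaussian measure of complex dilates of a polyhedron, with no condition on its angles or position. Theorem 2 uses it to compare the laws of two Gaussian maxima, both in Hellinger distance and in the sense of DP.

2. **Privacy without added noise.** Theorem 3 covers the standard bootstrap and both distributed bootstraps used by Shen et al. Corollary 1 covers the unmodified critical value. Theorem 4 allows quadratically many replicates under a pairwise condition that can be checked privately.

3. **Matching lower bounds.** Theorem 5 shows that both limits are sharp for the standard bootstrap, including the powers of $\log p$ and $\log(1/\delta)$. In the separated case, no private algorithm can imitate more replicates, apart from a factor of order $\log(1/\delta)$.

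### 1.3 Paper Organization and Notation

Section 2 describes the setting. Section 3 states the Gaussian results, Section 4 the privacy guarantees, and Section 5 the lower bounds. Section 6 concludes. The remaining proofs are in the appendices.

*Notation.* For vectors and matrices, $\|\cdot\|_\infty$ is the largest absolute entry. The largest absolute row sum of $W$ is $\|W\|_{L_1}$, and $|x|$ is the Euclidean norm. We write $\gamma$ and $\phi$ for the standard Gaussian measure and density in any dimension. The letters $C,c$ denote positive universal constants that may change between occurrences. Throughout, $p\ge2$, $0<\epsilon\le1$, $0<\delta\le e^{-4}$, and
$$
\lambda=\log(2p),\qquad \Psi(R,\delta)=\sqrt{R\log(1/\delta)}+\log^7(1/\delta).
$$

## 2 Preliminaries

We recall the privacy definition and then introduce the three bootstrap schemes.

### 2.1 Differential Privacy

**Definition 1** (Dwork et al., 2006). Write $P\approx_{\epsilon,\delta}P'$ if $P(E)\le e^\epsilon P'(E)+\delta$ and $P'(E)\le e^\epsilon P(E)+\delta$ for all measurable $E$. Two datasets are *neighbors* if they differ in one record. An algorithm is $(\epsilon,\delta)$-DP if its output laws on any two neighbors satisfy this relation.

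The data are fixed throughout. All probabilities refer to the randomness of the algorithm.

### 2.2 Multiplier Bootstrap for Quantile Regression

The records $(X_i,Y_i)\in\mathbb R^p\times\mathbb R$, $i\le N$, are held on $m$ machines with $n=N/m$ records each. The first machine is a trusted center and holds records $1,\dots,n$. The first entry of each $X_i$ equals one. For a quantile level $\tau$, a pilot estimate $\widehat\beta$ and a $p\times p$ debiasing matrix $W$, the scores are
$$
S_i=\{\mathbb I(Y_i\le X_i^\top\widehat\beta)-\tau\}\,WX_i .
$$

**Assumption 1.** Every admissible record has $\|X_i\|_\infty\le C_x$. The pair $(\widehat\beta,W)$ is fixed.

Thus $\|S_i\|_\infty\le B:=C_x\|W\|_{L_1}$. The pair may be public or may come from an earlier private stage. In the latter case the budgets of the two stages add.

Let $\bar S_k$ be the average score on machine $k$, let $\bar S$ be the overall average, and let $\xi_1,\xi_2,\dots$ be independent $N(0,1)$ variables. The standard scheme (Chernozhukov et al., 2013) and the two distributed schemes (Yu et al., 2022) are
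$$
\begin{aligned}
\text{standard:}\quad& Z=N^{-1/2}\sum_{i=1}^N\xi_iS_i,\\
m\text{-grad:}\quad& Z=\sqrt{n/m}\,\sum_{k=1}^m\xi_k(\bar S_k-\bar S),\\
(n+m-1)\text{-grad:}\quad& Z=\frac{\sum_{i=1}^n\xi_i(S_i-\bar S)+\sqrt n\sum_{k=2}^m\xi_{n+k-1}(\bar S_k-\bar S)}{\sqrt{n+m-1}} .
\end{aligned}
$$
Put $N_e=N$ for the first two schemes and $N_e=n+m-1$ for the third.

**Lemma 1.** *If $Z,Z'$ are computed from neighbors with the same multipliers, then $\mathbb E\|Z-Z'\|_\infty\le2B/\sqrt{N_e}$. For the standard scheme, their covariances satisfy $\|\Sigma-\Sigma'\|_\infty\le2B^2/N$.*

**Proof.** Suppose record $i$ on machine $k$ changes. Then $Z-Z'=N_e^{-1/2}\zeta\,(S_i-S_i')$ for a centered normal variable $\zeta$. In the first two schemes, $\zeta$ is $\xi_i$ and $\xi_k-\bar\xi$, respectively. In the third, put $\Xi=\sum_{i\le n}\xi_i+\sqrt n\sum_{k\ge2}\xi_{n+k-1}$. Then $\zeta$ is $\xi_i-\Xi/N$ or $\xi_{n+k-1}/\sqrt n-\Xi/N$, with variance $1-1/N$ or $1/n-1/N$. In all cases $\operatorname{Var}\zeta\le1$. The last claim follows from $\Sigma=N^{-1}\sum_iS_iS_i^\top$. ∎

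## 3 Comparison of Gaussian Maxima

Two random variables can be close and still have mutually singular laws. To use Lemma 1, we must show that the density of a Gaussian maximum has no fine structure that one record could move. Its distribution function has the form $t\mapsto\gamma(tQ)$ for a polyhedron $Q$, so we begin with such functions.

**Theorem 1.** *Let $Q$ be an intersection of at most $q$ closed half-spaces in any dimension, where $q\ge2$. The function $t\mapsto\gamma(tQ)$, $t>0$, extends to an entire function. For $0<r\le1/(20\log q)$ and complex $w$ with $|w|\le r/2$,*
$$
\big|\gamma((1+w)Q)\big|\le2\,\gamma((1+r)Q)^{1-12r}.
$$

The polyhedron need not contain the origin, and the exponent is close to one. Both features matter, because we apply the theorem to individual faces, which may be thin, off-center and of very small measure.

**Definition 2.** For $0<\vartheta\le1$, a covariance matrix $\Sigma$ is *$\vartheta$-separated* if
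$$
\mu_\vartheta(\Sigma):=\min_{i\ne j}\big(\Sigma_{ii}+\Sigma_{jj}-2|\Sigma_{ij}|\big)-\vartheta\max_j\Sigma_{jj}\ \ge0 .
$$

With equal variances, this says that all correlations are at most $1-\vartheta/2$ in absolute value. The matrix may be singular.

**Theorem 2.** *Let $Z,Z'$ be centered, jointly Gaussian vectors in $\mathbb R^p$ with covariances $\Sigma,\Sigma'$. For $t_0>0$, let $P,P'$ be the laws of $\|Z\|_\infty\vee t_0$ and $\|Z'\|_\infty\vee t_0$. Define $\kappa$ in either of two ways:*

*(a) $\kappa=\lambda\,\mathbb E\|Z-Z'\|_\infty/t_0$, with no further condition;*

*(b) $\kappa=\lambda^2\|\Sigma-\Sigma'\|_\infty/(\vartheta t_0^2)$, if both covariances are $\vartheta$-separated.*

*Then the Hellinger distance between $P$ and $P'$ is at most $C\kappa$. Moreover,*
$$
P^{\otimes R}\approx_{\epsilon,\delta}P'^{\otimes R}\qquad\text{whenever}\qquad C\kappa\,\Psi(R,\delta)\le\epsilon .
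$$

Part (a) says that, above $t_0$, a Gaussian maximum hides a perturbation about as well as independent Gaussian noise with standard deviation $t_0/\log(2p)$ would.

**Remark 1.** Take unit variances, fixed $\vartheta$, and $t_0$ a small multiple of $\sqrt\lambda$. By Sudakov's inequality and Gaussian concentration, censoring then has probability polynomially small in $p$. Part (b) gives Hellinger distance $O(\Delta\log p)$, where $\Delta=\|\Sigma-\Sigma'\|_\infty$. For small $\Delta$, Proposition 1.1 of Fang et al. (2023) gives $O(\Delta\log p\,\log(1/\Delta))$ in Kolmogorov distance. Their bound covers all rectangles. Ours covers all events determined by the censored maximum.

## 4 Differentially Private Bootstrap Without Noise

We now apply Theorem 2, first to arbitrary data and then to data with separated scores.

### 4.1 Arbitrary Data

> **Algorithm 1. Exact Bootstrap Release.**
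> 1. **Input:** the data, $(\widehat\beta,W)$, a scheme from Section 2.2, a number $R$, and a level $t_0>0$.
> 2. Draw independent bootstrap vectors $Z^{(1)},\dots,Z^{(R)}$, keeping the multipliers secret.
> 3. **Output:** $\|Z^{(1)}\|_\infty\vee t_0,\ \dots,\ \|Z^{(R)}\|_\infty\vee t_0$.

Censoring leaves every empirical quantile above $t_0$ unchanged and can only raise the others. It therefore never reduces the coverage of a sup-norm confidence region. For $M\ge1$, write
$$
\kappa_M=\frac{B\log(2p)}{t_0\sqrt M}.
$$

**Theorem 3.** *Under Assumption 1, Algorithm 1 is $(\epsilon,\delta)$-DP whenever $C\kappa_{N_e}\Psi(R,\delta)\le\epsilon$. In particular, if $\kappa_{N_e}\log^7(1/\delta)\le c\epsilon$, it suffices that*
$$
R\le c\,\frac{t_0^2}{B^2}\cdot\frac{N_e\,\epsilon^2}{\log^2(2p)\,\log(1/\delta)}. \tag{1}
$$

The subgradient of the check loss never vanishes, and the design contains an intercept. Together these facts keep the bootstrap maximum away from zero on every dataset, so censoring can be dropped when only a critical value is reported.

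**Corollary 1.** *Use the standard scheme with $W$ invertible, and set $t_0=\min(\tau,1-\tau)/(2\|W^{-1}\|_{L_1})$. For $\alpha\le1/2$, let $\widehat c$ be the $\lceil(1-\alpha)R\rceil$-th smallest of $R$ uncensored replicates of $\|Z\|_\infty$. Under Assumption 1, if $C\kappa_N\Psi(R,\delta)\le\epsilon$, then $\widehat c$ is $(\epsilon,\delta+e^{-R/50})$-DP.*

Given $(\widehat\beta,W)$, this is exactly the critical value that a non-private analysis would report.

### 4.2 Separated Scores

Separation depends on the data, so it cannot be assumed in a privacy guarantee. We check it by the propose-test-release method of Dwork and Lei (2009). The check uses one noisy comparison and does not alter the replicates.

> **Algorithm 2. Exact Bootstrap Release After a Separation Test.**
> 1. **Input:** as in Algorithm 1 with the standard scheme, together with $\vartheta,\epsilon,\delta$.
> 2. Compute $\Sigma=N^{-1}\sum_iS_iS_i^\top$. Put $\Delta_0=5B^2/N$ and draw $L\sim\mathrm{Laplace}(\Delta_0/\epsilon)$.
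> 3. If $\mu_\vartheta(\Sigma)+L\le\Delta_0\{1+\log(1/\delta)/\epsilon\}$, report failure and stop.
> 4. **Output:** the result of Algorithm 1.

**Theorem 4.** *Under Assumption 1, Algorithm 2 is $(2\epsilon,\delta)$-DP whenever $C\kappa_N^2\Psi(R,\delta)\le\vartheta\epsilon$. In particular, if $\kappa_N^2\log^7(1/\delta)\le c\vartheta\epsilon$, it suffices that*
$$
R\le c\,\frac{\vartheta^2t_0^4}{B^4}\cdot\frac{N^2\epsilon^2}{\log^4(2p)\,\log(1/\delta)}. \tag{2}
$$
*The test fails with probability at most $\delta$ if $\mu_\vartheta(\Sigma)\ge\Delta_0\{1+2\log(1/\delta)/\epsilon\}$.*

The dependence on $N$ and $\epsilon$ in (2) is that of a well-conditioned Gaussian sketch. The factor $p/\Lambda_{\min}(\Sigma)$ in the sketching condition, where $\Lambda_{\min}$ is the smallest eigenvalue, is replaced by $\log^2(2p)/(\vartheta t_0^2)$.

## 5 Optimality

In this section the scheme is the standard one, and a dataset is any list of $N$ scores in $[-B,B]^p$. We call it separated if its covariance is $1$-separated. Up to a factor of two in $B$ and one zero coordinate, all such lists arise in median regression with $W=2\operatorname{diag}(0,1,\dots,1)$.

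**Theorem 5.** *Suppose $C\le p\le N/4$, $t_0\le cB\sqrt\lambda$, $\epsilon\ge2/N$, $\delta\le c\epsilon^2$ and $R\ge2\log(1/\delta)$.*

*(a) If Algorithm 1 is $(\epsilon,\delta)$-DP, then $R\le C\epsilon^2/\{\kappa_N^2\log(1/\delta)\}$. If its output laws satisfy $\approx_{\epsilon,\delta}$ on all pairs of separated neighbors, then $R\le C\epsilon^2/\{\kappa_N^4\log(1/\delta)\}$.*

*(b) Suppose the output of some $(\epsilon,\delta)$-DP algorithm is within total variation distance $1/10$ of the output of Algorithm 1. If this holds on every dataset, then $R\le C\epsilon/\kappa_N^2$. If it holds on every separated dataset, then $R\le C\epsilon^2/\kappa_N^4$.*

Part (a) matches (1), and matches (2) for fixed $\vartheta$. Part (b) concerns private sampling in the spirit of Raskhodnikova et al. (2021). It shows that no other mechanism improves the powers of $N$ or $\log p$.

**Remark 2.** Three features of Algorithm 1 cannot be dropped.

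- *The maximizing index must be withheld.* Let $S_i=(B,(1-\nu)B)$ for $i<N$, and let $S_N$ be $0$ or $(B,-B)$. The second coordinate is never the larger in absolute value in the first case. In the second it is the larger with probability tending to $1/2$ as $\nu\downarrow0$.
- *Censoring is needed if all replicates are published.* Take $\nu=0$ in the same example. For $x\le1$, the event $\|Z\|_\infty\le xB/\sqrt N$ has probabilities of order $x/\sqrt N$ and $x^2/\sqrt N$. This forces $\delta\ge c/\sqrt N$.
- *Rademacher multipliers fail.* Let $S_i=(B,\dots,B)$ for $i<N$, and let $S_N$ be $0$ or $S_1/2$. Then $\sqrt N\|Z\|_\infty/B$ is always an integer in the first case and never in the second.

## 6 Conclusion and Future Work

The sup-norm of a Gaussian multiplier bootstrap is private because of its own multipliers, even when the bootstrap vector is not private at all. The number of replicates that can be published is linear in $N$ in the worst case and quadratic for separated scores. The dimension costs only $\log^2p$ and $\log^4p$, respectively.

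These results concern the calibration stage. The pilot estimate, the debiasing matrix and the center of the confidence region need their own protection. We have not computed the universal constants, and numerical values would be required before the bounds are used in practice. The optimal dependence on $\vartheta$, and on $m$ for the distributed schemes, remains open.

## Appendix A. Proof of Theorem 1

We apply the divergence theorem repeatedly along faces, a device that Fang et al. (2023) use for derivatives up to order three. Recentering at a point of each face keeps every coefficient nonnegative, and this is why no angle condition is needed. We may assume that $Q$ has nonempty interior.

**Step 1: an exact expansion.** For a nonempty face $L$ of dimension $d$, let $m_L$ be its point nearest the origin, and put
$$
I_L(t,y)=t^d\int_L\phi(tx+y)\,dx .
$$
Here $\phi$ is the ambient density and $dx$ is $d$-dimensional volume. For a facet $L'$ of $L$, let $h_{LL'}\ge0$ be the distance from $m_L$ to the affine hull of $L'$. Apply the divergence theorem on $L$ to the field $(x-m_L)\,\phi(t(x-m_L)+y)$. Gaussian decay justifies this on unbounded faces, and we obtain
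$$
\frac{d}{dt}I_L(t,y-tm_L)=\sum_{L'}h_{LL'}\,I_{L'}(t,y-tm_L).
$$
Hence, for real $w>-1$,
$$
I_L(1+w,y)=I_L(1,y+wm_L)+\sum_{L'}h_{LL'}\int_0^wI_{L'}\big(1+v,\ y+(w-v)m_L\big)\,dv .
$$

Iterate this identity, starting from $L=Q$ and $y=0$. The iteration stops because the dimension drops. A *chain* of length $k\ge0$ is a sequence $Q=L_0\supset\dots\supset L_k$ in which each face is a facet of the preceding one. There are at most $q^k$ such chains. With $m_i=m_{L_i}$ and $h_i=h_{L_{i-1}L_i}$, we get the finite sum
$$
\gamma((1+w)Q)=\sum_{\text{chains}}\frac{w^k}{k!}\,h_1\cdots h_k\ \mathbb E\,I_{L_k}(1,wM), \tag{3}
$$
where $M$ is a convex combination of $m_0,\dots,m_k$ with weights uniform on the simplex. The right side is entire in $w$.

**Step 2: one chain.** Let $G=I_{L_k}(1,0)$, and let $X$ have density $\phi/G$ on $L_k$, with mean $\bar x\in L_k$. Then
$$
I_{L_k}(1,y)=G\,e^{-y^\top y/2}\,\mathbb Ee^{-y^\top X}.
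$$
For real $y$ the left side is at most $1$. Taking $y=-\bar x$ and using Jensen's inequality gives $G\le e^{-|\bar x|^2/2}$.

Since $m_i\in L_{i-1}$, the nearest-point property gives
$$
h_i^2\le|m_i-m_{i-1}|^2\le|m_i|^2-|m_{i-1}|^2 .
$$
Also $|m_k|\le|\bar x|$. Therefore $\sum_ih_i^2\le|\bar x|^2$ and $|M|\le|\bar x|$. As $h\le e^{h^2/4}$, the weight of the chain satisfies
$$
A:=h_1\cdots h_k\,G\le e^{-|\bar x|^2/4}\le1. \tag{4}
$$

A Gaussian with identity covariance, conditioned on a convex set, has covariance at most the identity (Brascamp and Lieb, 1976). This applies to every exponential tilt of $X$, so $1\le\mathbb Ee^{y^\top(X-\bar x)}\le e^{|y|^2/2}$ for real $y$. It follows that
$$
I_{L_k}(1,rM)\ge Ge^{-2r|\bar x|^2},\qquad |I_{L_k}(1,wM)|\le Ge^{2|w||\bar x|^2}\le Ge^{r|\bar x|^2}.
$$

**Step 3: summation.** By (3), (4) and the last display,
$$
\gamma((1+r)Q)\ge\sum_{\text{chains}}\frac{r^k}{k!}A^{1+8r},\qquad
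|\gamma((1+w)Q)|\le\sum_{\text{chains}}2^{-k}\frac{r^k}{k!}A^{1-4r}.
$$
Put $\eta=12r<1$. Then $(1+8r)(1-\eta)\le1-4r$ and $2^{1/\eta}\ge q$. Hölder's inequality gives
$$
|\gamma((1+w)Q)|\le\gamma((1+r)Q)^{1-\eta}\Big(\sum_{k\ge0}\frac{r^k}{k!}\,q^k2^{-k/\eta}\Big)^{\eta}\le e^{r\eta}\,\gamma((1+r)Q)^{1-\eta}.
$$
Finally, $e^{r\eta}\le2$. ∎

## Appendix B. Proof of Theorem 2

We join $P$ to $P'$ by a path and bound all moments of the score along it.

In B.1–B.3, $Z\sim N(0,\Sigma)$ with $\Sigma$ positive definite and $\max_j\Sigma_{jj}=1$. Put $Z_{p+j}=-Z_j$, and extend other vectors and matrices to $2p$ indices in the same way. Let $T=\max_{j\le2p}Z_j$ have distribution function $F$ and density $f>0$, and put $g(t)=tf(t)$.

For a function $h$, let $\|h\|_k=\{\mathbb E|h(T)|^k\}^{1/k}$. Inside this norm, $t$ denotes the identity function. Since $T$ dominates the absolute value of a standard normal variable, $\mathbb ET^{-1/2}\le C$. Gaussian concentration gives $\|t\|_k\le C\sqrt{\lambda+k}$.

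### B.1 Facet functions

Call $u$ a *facet function* if $u(t)=bt\,\phi(bt)\,\gamma(tQ)$, where $b>0$ and $Q$ is defined by at most $2p$ linear inequalities. Then $0\le u\le1$ on $(0,\infty)$, and
$$
|u(t(1+w))|\le2\,u(t(1+r))^{1-12r}\qquad\big(0\le r\le1/(20\lambda),\ |w|\le r/2\big). \tag{5}
$$
To see this, put $x=bt(1+r)$. We have $\operatorname{Re}(1+w)^2\ge(1+r)^2(1-4r)$ and $x\phi(x)\le e^{-x^2/4}$. Hence
$$
|bt(1+w)\,\phi(bt(1+w))|\le x\phi(x)e^{2rx^2}\le\{x\phi(x)\}^{1-8r}.
$$
Theorem 1, applied to $tQ$, bounds the remaining factor.

Facet functions arise by conditioning. Given that certain coordinates of a centered Gaussian vector equal $t$, the vector is $t$ times a fixed vector plus a fixed linear image of a standard Gaussian. An event defined by inequalities that are linear and homogeneous in the vector and $t$ thus has conditional probability $\gamma(tQ)$. For example, if $\phi_j$ is the density of $Z_j$, then
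$$
f=\sum_{j\le2p}f_j,\qquad f_j(t)=\phi_j(t)\,\mathbb P(T\le t\mid Z_j=t),
$$
and each $tf_j$ is a facet function.

### B.2 Derivatives of mixtures

**Lemma 2.** *Let $k\ge2$ and $\eta=1/(128k\lambda)$. Let $(u_\iota)$ be a measurable family of facet functions, and let $\Pi$ be a measure on the index set. Let $|\chi_\iota|\le1$ and $\omega_\iota\ge1$, with $\int\omega^{-2}d\Pi\le(2p)^2$. Put*
$$
H=\int\chi u\,d\Pi,\qquad U=\int\omega^{4\eta}u\,d\Pi,
$$
*and suppose $U$ is finite on $(0,\infty)$. Then, for $a\in\{0,1\}$ and $l\in\{0,1,2\}$,*
$$
\|t^{a+l}H^{(l)}/g\|_k\le C(k^3\lambda)^l\big(1+\|t^aU/g\|_{4k}\big).
$$

**Proof.** Let $G=\int u^{1-\eta}d\Pi$. Hölder's inequality gives $G\le(2p)^{2\eta}U^{1-\eta}$, so
$$
t^aG/g\le C(1+t^aU/g)\,(t^a/g)^\eta .
$$
By Cauchy–Schwarz,
$$
\mathbb Eg(T)^{-1/2}=\int_0^\infty\sqrt{f/t}\,dt\le\Big\{\mathbb E(T^{1/2}+T^{-1/2})\int_0^\infty\frac{dt}{t^{3/2}+t^{1/2}}\Big\}^{1/2}\le C\lambda .
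$$
A second application gives $\mathbb E\{T^a/g(T)\}^{1/4}\le C\lambda$. Since $4k\le1/(4\eta)$, we get $\|(t^a/g)^\eta\|_{4k}\le(C\lambda)^{4\eta}\le C$. Thus
$$
A:=\|t^aG/g\|_{2k}\le C\big(1+\|t^aU/g\|_{4k}\big). \tag{6}
$$
We may assume $0<A<\infty$.

Let $r=\eta/12$ and $\bar G(t)=G((1+r)t)$. Fix $t$. By (5), the function $w\mapsto H(t(1+w))$ is analytic and bounded by $2\bar G(t)$ on $|w|<r/2$. For real $w\in[-r/4,0]$ it is also bounded by $2G(t)$. This follows from (5) at the base point $t(1+w)$, with zero complex increment and dilation factor $1/(1+w)\le1+r$.

By Cauchy's estimates, its Taylor polynomial of degree $K\ge2$ is therefore bounded on $[-r/4,0]$ by $2\{G(t)+2^{-K}\bar G(t)\}$. Markov's inequality states that a polynomial $\mathsf p$ of degree at most $K$ satisfies $\sup|\mathsf p'|\le2K^2\ell^{-1}\sup|\mathsf p|$ on an interval of length $\ell$. Applying it $l$ times gives
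$$
|t^lH^{(l)}(t)|\le2(8K^2/r)^l\{G(t)+2^{-K}\bar G(t)\}.
$$
Choose
$$
K(t)=2+\Big\lceil\log_2\Big(1+\frac{t^a\bar G(t)}{A\,g(t)}\Big)\Big\rceil .
$$
Then $|t^{a+l}H^{(l)}/g|\le2(8K^2/r)^l(t^aG/g+A)$. Moreover,
$$
\mathbb E\frac{T^a\bar G(T)}{g(T)}=\int_0^\infty t^a\bar G\,\frac{dt}t\le\int_0^\infty t^aG\,\frac{dt}t\le A .
$$
Hence $\mathbb E2^{K(T)}\le16$, and so $\|K^{2l}\|_{2k}\le Ck^{2l}$. Cauchy–Schwarz bounds the required norm by $C(k^2/r)^lA$, and (6) completes the proof. ∎

### B.3 Two kinds of perturbation

**Lemma 3.** *Let $k\ge2$.*

*(a) Let $(Z,V)$ be centered and jointly Gaussian, and let $J(t)=\partial_s\mathbb P(\|Z+sV\|_\infty\le t)|_{s=0}$. Then*
$$
\|J/f\|_k+\|tJ'/f\|_k\le Ck^{7/2}\lambda\,\mathbb E\|V\|_\infty .
$$

*(b) Let $\Sigma$ be $\vartheta$-separated and $\Gamma$ symmetric. Let $J(t)$ be the derivative at $s=0$ of $F(t)$ under covariance $\Sigma+s\Gamma$. Then*
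$$
\|tJ/f\|_k+\|t^2J'/f\|_k\le Ck^6\lambda^2\|\Gamma\|_\infty/\vartheta .
$$

The left sides do not change when $Z$ is rescaled with $V$ or $\Gamma$ held fixed. The lemma therefore holds without the normalization $\max_j\Sigma_{jj}=1$.

**Proof of (a).** By linearity, assume $\mathbb E\|V\|_\infty=1$. Let $j^*$ be the almost surely unique index with $Z_{j^*}=T$. If $\psi$ is smooth and $\psi'$ has compact support in $(0,\infty)$, then
$$
\partial_s\mathbb E\psi(\|Z+sV\|_\infty)|_{s=0}=\mathbb E\{\psi'(T)V_{j^*}\}.
$$
Hence $J(t)=-f(t)\,\mathbb E(V_{j^*}\mid T=t)$. Define the facet functions
$$
u^\pm_{j,y}(t)=t\phi_j(t)\,\mathbb P(T\le t,\ \pm V_j\ge yt\mid Z_j=t),\qquad y>0 .
$$
Writing a mean as an integral of tail probabilities, we have
$$
-J=\sum_{j\le2p}\int_0^\infty(u^+_{j,y}-u^-_{j,y})\,dy .
$$
This is a mixture as in Lemma 2, with $\omega=1+y$ and $\int\omega^{-2}d\Pi=4p$. The function $U$ is finite, and
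$$
\frac{tU(t)}{g(t)}\le\mathbb E\Big\{\|V\|_\infty\big(1+\|V\|_\infty/T\big)^{4\eta}\ \Big|\ T=t\Big\}.
$$
By Gaussian concentration, $\|V\|_\infty$ has $L^{8k}$ norm at most $C\sqrt k$. The other factor has bounded $L^{8k}$ norm, because $32k\eta\le1/4$ and $\mathbb E(\|V\|_\infty/T)^{1/4}\le C$. Thus $\|tU/g\|_{4k}\le C\sqrt k$. Apply Lemma 2 with $a=1$ and $l=0,1$. ∎

**Proof of (b).** Assume $\|\Gamma\|_\infty=1$. The function $\mathcal F(x)=\mathbb P(Z_j\le x_j\text{ for all }j\le2p)$ is smooth on $(0,\infty)^{2p}$. The heat equation for the normal density (Plackett, 1954) gives
$$
2J(t)=\sum_{i,j\le2p}\Gamma_{ij}\,\partial_i\partial_j\mathcal F(t\mathbf 1).
$$
For $i\ne j$, put $f_{ij}(t)=\partial_i\partial_j\mathcal F(t\mathbf 1)$. This vanishes when $|i-j|=p$, and such pairs are omitted below. Since $f_j(t)=\partial_j\mathcal F(t\mathbf 1)$, we have $\partial_j^2\mathcal F(t\mathbf 1)=f_j'-\sum_{i\ne j}f_{ij}$. Therefore
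$$
2J=\sum_j\Gamma_{jj}f_j'-\sum_{i<j}\widetilde\Gamma_{ij}f_{ij},\qquad\widetilde\Gamma_{ij}=\Gamma_{ii}+\Gamma_{jj}-2\Gamma_{ij}. \tag{7}
$$

Identity (7) also holds with $\Sigma$ in place of $\Gamma$. That perturbation turns $F(t)$ into $F(t/\sqrt{1+s})$, so its left side is $-tf$. With $d_{ij}^2=\operatorname{Var}(Z_i-Z_j)\in[\vartheta,4]$, this gives
$$
\sum_{i<j}d_{ij}^2f_{ij}=tf+\sum_j\Sigma_{jj}f_j' . \tag{8}
$$

Define
$$
H_0=\sum_j\Sigma_{jj}\,tf_j,\qquad H_1=\sum_j\Gamma_{jj}\,tf_j,\qquad H_2=\sum_{i<j}\widetilde\Gamma_{ij}\,tf_{ij}.
$$
Lemma 2 with counting measure, $\omega=1$ and $U=g$ gives, for every $k\ge2$,
$$
\|t^lH_0^{(l)}/g\|_k+\|t^lH_1^{(l)}/g\|_k\le C(k^3\lambda)^l,\qquad l=0,1,2. \tag{9}
$$

Next, $f_{ij}(t)$ is the density of $(Z_i,Z_j)$ at $(t,t)$ multiplied by $\mathbb P(T\le t\mid Z_i=Z_j=t)$. That density equals the density of $Z_i-Z_j$ at zero times a centered normal density at $t$. Hence $\sqrt{2\pi}\,d_{ij}\,tf_{ij}$ is a facet function.

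Give this function mass $d_{ij}/\sqrt{2\pi}$, and take $\omega=1$ and $\chi=\vartheta\widetilde\Gamma_{ij}/(4d_{ij}^2)$. The resulting mixture is $\vartheta H_2/4$, and $U=t\sum_{i<j}d_{ij}^2f_{ij}$. By (8) and (9),
$$
\|tU/g\|_{4k}=\big\|t^2+(tH_0'-H_0)/g\big\|_{4k}\le Ck^3\lambda .
$$
Lemma 2 with $a=1$ now gives
$$
\|t^{1+l}H_2^{(l)}/g\|_k\le C(k^3\lambda)^{l+1}/\vartheta,\qquad l=0,1. \tag{10}
$$
Finally, (7) implies
$$
2t^2J=tH_1'-H_1-tH_2,\qquad 2t^3J'=t^2H_1''-2tH_1'+2H_1-t^2H_2'+tH_2 .
$$
Divide by $g=tf$ and use (9) and (10). ∎

### B.4 Completion of the proof

**Reduction.** Add the same independent $N(0,\nu^2I)$ vector to $Z$ and $Z'$. This preserves $Z-Z'$, $\Sigma-\Sigma'$ and $\vartheta$-separation. Both conclusions survive the weak limit $\nu\downarrow0$. Indeed, Hellinger distance is lower semicontinuous, and $\approx_{\epsilon,\delta}$ can be tested on continuous functions with values in $[0,1]$. It therefore suffices to treat $\nu>0$.

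**The score.** For $0\le s\le1$, let $Z_s=(1-s)Z+sZ'$ in case (a). In case (b), let $Z_s$ have covariance $(1-s)\Sigma+s\Sigma'$, which is separated because $\mu_\vartheta$ is concave. In both cases the covariances form a smooth curve of positive definite matrices, so probabilities can be differentiated in $s$ under the integral sign.

Let $P_s$ be the law of $\|Z_s\|_\infty\vee t_0$. In the notation above, applied to $Z_s$, its score is the centered variable
$$
D=\frac{J'(T)}{f(T)}\,\mathbb I(T>t_0)+\frac{J(t_0)}{F(t_0)}\,\mathbb I(T\le t_0).
$$
Let $a=1$ in case (a) and $a=2$ in case (b). Since $J$ is bounded, $t_0^aJ(t_0)=\int_0^{t_0}(t^aJ)'\,dt$. Equivalently,
$$
t_0^a\,\frac{J(t_0)}{F(t_0)}=\mathbb E\Big\{\frac{aT^{a-1}J(T)+T^aJ'(T)}{f(T)}\ \Big|\ T\le t_0\Big\}.
$$
Jensen's inequality and Lemma 3 give $\|D\|_k\le Ck^6\kappa$ for all $k\ge2$ and all $s$. The Hellinger distance is at most $\frac12\int_0^1\|D\|_2\,ds\le C\kappa$.

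**Products.** Let $k=\log(1/\delta)\ge4$, and let $D_1,\dots,D_R$ be independent copies of $D$. We use Rosenthal's inequality in the form of Pinelis (1994, Theorem 4.1):
$$
\Big\|\sum_iD_i\Big\|_k\le C\Big(\sqrt{kR}\,\|D\|_2+k\,\big\|\max_i|D_i|\big\|_k\Big).
$$
The right side is at most $C\kappa(\sqrt{kR}+k^7R^{1/k})$. If $R\le k^{28}$, then $R^{1/k}\le C$. Otherwise $k^7R^{1/k}\le\sqrt R$. In either case the bound is $C\kappa\Psi(R,\delta)$.

For a measurable set $E$, put $v(s)=P_s^{\otimes R}(E)$. By Hölder's inequality and $(\delta/2)^{-1/k}\le2e$,
$$
|v'(s)|\le\Big\|\sum_iD_i\Big\|_k\,v(s)^{1-1/k}\le C\kappa\Psi(R,\delta)\{v(s)+\delta/2\}\le\epsilon\{v(s)+\delta/2\}.
$$
Integrating gives $v(1)\le e^\epsilon v(0)+(e^\epsilon-1)\delta/2\le e^\epsilon v(0)+\delta$. The same holds with the endpoints exchanged. ∎

## Appendix C. Proofs for Section 4

**Proof of Theorem 3.** Combine Lemma 1 with Theorem 2(a). ∎

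**Proof of Corollary 1.** The first coordinate of $W^{-1}Z$ is $N^{-1/2}\sum_i\xi_i\{\mathbb I(Y_i\le X_i^\top\widehat\beta)-\tau\}$. Its standard deviation is at least $\min(\tau,1-\tau)$, and its absolute value is at most $\|W^{-1}\|_{L_1}\|Z\|_\infty$. Hence, on every dataset,
$$
\mathbb P(\|Z\|_\infty\le t_0)\le\mathbb P(|\xi_1|\le1/2)<0.39 .
$$
Hoeffding's inequality gives $\mathbb P(\widehat c\le t_0)\le e^{-R/50}$. The event $\{\widehat c\in E,\ \widehat c>t_0\}$ is determined by the output of Algorithm 1, so Theorem 3 applies to it. Adding the two bounds proves the claim. ∎

**Proof of Theorem 4.** One record changes $\mu_\vartheta(\Sigma)$ by at most $\Delta_0$, so the test is $(\epsilon,0)$-DP. Fix a dataset with covariance $\Sigma$ and one of its neighbors.

If $\mu_\vartheta(\Sigma)\ge\Delta_0$, both covariances are $\vartheta$-separated. Lemma 1 and Theorem 2(b) give $\approx_{\epsilon,\delta}$ for the replicates, and composition with the test gives the $(2\epsilon,\delta)$ inequality.

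If $\mu_\vartheta(\Sigma)<\Delta_0$, the first dataset passes with probability at most $\delta$. Its failure probability is at most $e^\epsilon$ times that of its neighbor, so the inequality holds again.

The last claim follows from $\mathbb P\{L\le-\Delta_0\log(1/\delta)/\epsilon\}\le\delta$. ∎

## Appendix D. Proof of Theorem 5

We construct two pairs of datasets, each differing in $h\le N/2$ records. The first pair uses repeated coordinates. Nearly repeated coordinates also underlie the lower bound for Gaussian comparison in Chernozhukov et al. (2022).

**Construction.** Let $d=\lfloor p/2\rfloor$ for the first pair and $d=p$ for the second. Define $z$ by $\mathbb P(|\xi_1|\le z)^d=1/2$. Mills' ratio gives $z^2\asymp\lambda$ and $d\phi(z)\asymp z$, and $z\ge1$ because $p\ge C$. Put
$$
\sigma=t_0/z,\qquad x=\min\{B\sqrt{h/N}/\sigma,\ 1/z\},\qquad B'=\sigma x\sqrt{N/h}\le B .
$$
Then $zx\asymp\min(1,\sqrt h\,\kappa_N)$.

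Choose a power of two $N'\in(N/4,N/2]$. Take $d$ columns of a Hadamard matrix of order $N'$ and multiply them by $\sigma\sqrt{N/N'}\le2\sigma\le B$. Use the rows as the first $N'$ scores, and set the other scores to zero. The $d$ bootstrap coordinates are then independent $N(0,\sigma^2)$ variables.

- *First pair.* Repeat each column twice, adding a zero column if $p$ is odd. To form the second dataset, replace $h$ zero records by the vector with entries $(B',-B')$ on each repeated pair. This adds $\sigma x|\zeta|$ to the maximum, where $\zeta$ is an independent standard normal variable.
- *Second pair.* Replace $h$ zero records by $(B',\dots,B')$. This adds $\sigma x\zeta$ to every coordinate. Both datasets are separated, since $x\le1$.

On the original dataset, a replicate exceeds $t_0$ with probability $1/2$. Let $1/2+\rho$ be the corresponding probability on the modified dataset.

Given $\zeta$, the probability of not exceeding $t_0$ is a product of $d$ equal factors, each at most $\mathbb P(|\xi_1|\le z)$. When $|\zeta|\ge1$, each factor is smaller than this by at least $2x\phi(z)$ for the first pair. For the second pair it is smaller by at least
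$$
\int_0^x\{\phi(z-y)-\phi(z+y)\}\,dy\ge e^{-1/2}z\phi(z)x^2 .
$$
Since $d\phi(z)\asymp z$ and $zx\le1$, the two pairs satisfy, respectively,
$$
\rho\ge c\min(1,\sqrt h\,\kappa_N)\qquad\text{and}\qquad\rho\ge c\min(1,h\kappa_N^2). \tag{11}
$$
The number $X$ of released replicates above $t_0$ is $\mathrm{Bin}(R,1/2)$ on one dataset and $\mathrm{Bin}(R,1/2+\rho)$ on the other.

**Part (a).** Take $h=1$ and $k=\log(1/\delta)$. Discarding one replicate if necessary, assume that $R$ is even. For integers $0\le y\le R/8$,
$$
\mathbb P\{\mathrm{Bin}(R,1/2)\ge R/2+y\}\ge\tfrac1{15}e^{-16y^2/R}
$$
(Matoušek and Vondrák, 2008, Proposition 7.3.2). With $y=\lfloor\sqrt{Rk}/8\rfloor$, the event $E=\{X\ge R/2+y\}$ thus has probability at least $\sqrt\delta$ on the original dataset.

Let $\rho'=\min\{\rho,y/(4R)\}$. On $E$, the likelihood ratio of $\mathrm{Bin}(R,1/2+\rho')$ to $\mathrm{Bin}(R,1/2)$ is at least $\exp(4\rho'y-4R\rho'^2)\ge e^{3\rho'y}$. The probability of $E$ increases with the success probability, so privacy forces
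$$
e^{3\rho'y}\le e^\epsilon+\sqrt\delta\le e^{2\epsilon}.
$$
If $\rho'=y/(4R)$, this gives $k\le C$, which is impossible for sufficiently small $\delta$. Hence $\rho'=\rho$ and $\rho\sqrt{Rk}\le C\epsilon$. Since $Rk$ is large, the minima in (11) cannot equal one, and both bounds follow.

**Part (b).** Take $h=\lfloor1/\epsilon\rfloor$. If $R\rho^2\ge100$, Chebyshev's inequality shows that $\{X>R(1+\rho)/2\}$ has probability at most $0.01$ on the original dataset and at least $0.99$ on the modified one. Under the approximating algorithm, these probabilities are at most $0.11$ and at least $0.89$.

Applying the DP inequality $h$ times gives $0.89\le e\,(0.11+h\delta)$. This is false, because $h\delta\le0.1$. Thus $R\rho^2<100$. Since $R$ is large, the minima in (11) again cannot equal one, and both bounds follow from $h\ge1/(2\epsilon)$. ∎
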